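# A CRITICAL SPATIAL DIMENSION FOR THE SENSITIVITY OF RANDOM CONVOLUTIONAL RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep ReLU networks without normalization are expected, at initialization, to have a normalized sensitivity that grows sub-exponentially and a signal that ends up on a single line. We determine how far these two statements can be sharpened for convolutional networks with standard initialization and periodic boundary conditions. The inputs are stationary random images, generated locally from independent variables, with non-zero pixels, finite moments and fluctuating energy. The depth $l$ and the image side $n$ tend to infinity, and the depth is at most an arbitrary fixed multiple of the width. For $l\le n^2$ we prove matching lower and upper bounds: the normalized sensitivity has order $l^{d/4}$ in spatial dimension $d\le3$, and order $l$ in dimension $d\ge4$. In the same range, the effective rank of the signal tends to one if and only if $d\le3$. In that case we also find the relative signal variance with its exact constant, and we identify the one surviving feature as a blurred copy of the input energy.

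## 1 INTRODUCTION

Anonymous (2018) studies a random network through the moments of its signal over the data, with the weights held fixed. The central quantity is the normalized sensitivity $\zeta^l$, whose square is the factor by which $l$ layers degrade the signal-to-noise ratio. For ReLU networks with neither normalization nor skip connections, that paper computes the leading term of each increment of $\zeta^l$. It then argues that the increments approach one and that the signal becomes one-dimensional. Labatie (2019) states the latter conclusion as convergence of the effective rank to one, under assumptions on the increments and on the signal moments. Neither work gives a growth law for $\zeta^l$ in these networks. Both allow any spatial dimension $d$, which plays no part in their conclusions.

Sharp rates are known mainly for fully-connected networks. There the angle between two inputs decays like $1/l$ at infinite width (Hayou et al., 2019a), and lengths and angles have random limits when the depth is proportional to the width $N$ (Hanin & Nica, 2020; Li & Nica, 2024). Matzberger & Prochno (2026) show that length fluctuations already invalidate the infinite-width distance between antipodal inputs when $\sqrt N\ll l\ll N$. For convolutional networks, Xiao et al. (2018) linearize the infinite-width dynamics around a spatially uniform state, and Hayou et al. (2019b) obtain critical rates assuming position-independent input covariances. Tamai et al. (2023) describe signal propagation as an absorbing phase transition with diffusion, and Matveev et al. (2026) study tangent kernel fluctuations at proportional depth. Closest to our mechanism, effective receptive fields have radius of order $\sqrt l$ (Luo et al., 2016), and Tomasini et al. (2022) relate their size to noise sensitivity in a model with averaging filters.

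We prove a polynomial lower bound on $\zeta^l$ and a matching upper bound, for the input model of section 3 and depths $l\le\min(TN,n^2)$ with $T$ any constant. The exponent is $\min(d,4)/4$. Sub-exponential growth therefore cannot be improved to sub-polynomial growth in this range, and the one-dimensional collapse takes place exactly when $d\le3$. The results cover depths at which the second moment of the signal is no longer concentrated.

## 2 PROPAGATION

**Signal and sensitivity.** Positions $\alpha$ lie in the torus $(\mathbb Z/n\mathbb Z)^d$, and $|\alpha|$ is the sup-distance to the origin. The input $\mathbf x^0=\mathbf x$ has $N_0$ channels, and every later layer has $N_l=N$ channels. Convolutions have stride one and a centered cubic kernel of odd side $K\ge3$. With $\phi(t)=\max(t,0)$ and $\phi'(0)=0$,

$$\mathbf y^l=\boldsymbol\omega^l*\mathbf x^{l-1},\qquad \mathbf x^l=\phi(\mathbf y^l),\qquad \mathbf s^l=\phi'(\mathbf y^l)\odot(\boldsymbol\omega^l*\mathbf s^{l-1}).\tag{1}$$

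The entries of $\mathbf s^0=\mathbf s$ are i.i.d., centered, of unit variance and independent of everything else. We write $\mathbf x^l_\alpha$ for the vector of channels at $\alpha$. Inner products and squared norms of such vectors are *averages* over channels.

**Blur.** Let $P$ be the operator that averages a function over the kernel window. Define $G_l$ by $P^lf(\alpha)=\sum_\beta G_l(\beta)f(\alpha+\beta)$. Then $G_{2l}(0)$ has order $\min(l,n^2)^{-d/2}$, and (Appendix A.1)

$$G_{2l}(0)\sim\Big(\frac{\pi(K^2-1)\,l}{3}\Big)^{-d/2}\ \text{ if }1\ll l\ll n^2,\qquad G_{2l}(0)\sim n^{-d}\ \text{ if }l\gg n^2.\tag{2}$$

## 3 INPUT DATA RANDOMNESS

**Input model.** Attach i.i.d. *seeds* $\chi_\alpha$ to the positions, and let $\mathbf x_\alpha=\Psi\big((\chi_{\alpha+\beta})_{|\beta|\le r}\big)$ for a fixed map $\Psi$ and a fixed range $r$. We assume that the *energy* $e_\alpha=\|\mathbf x_\alpha\|^2$ is almost surely positive and has finite moments of all orders, and that

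$$\mathbb E[e_0]=1,\qquad \gamma\equiv\sum\nolimits_\beta\mathrm{Cov}(e_0,e_\beta)>0.\tag{3}$$

The first condition only fixes the scale. For independent pixels, the second says that the pixel norm is not constant. Standard Gaussian white noise has $\gamma=2/N_0$. The *blurred energy* is $Z^l\equiv P^le$.

**Moments.** At fixed weights, the law of $\mathbf x^l_\alpha$ does not depend on $\alpha$. The moments of Anonymous (2018) therefore read

$$\mathbf m^l=\mathbb E_{\mathbf x}[\mathbf x^l_\alpha],\quad \nu_2(\mathbf x^l)=\mathbb E_{\mathbf x}\|\mathbf x^l_\alpha\|^2,\quad \mu_2(\mathbf x^l)=\mathbb E_{\mathbf x}\|\mathbf x^l_\alpha-\mathbf m^l\|^2,\quad \mu_2(\mathbf s^l)=\mathbb E_{\mathbf x,\mathbf s}\|\mathbf s^l_\alpha\|^2 .$$

The normalized sensitivity is

$$\zeta^l=\Big(\frac{\mu_2(\mathbf s^l)\,\mu_2(\mathbf x^0)}{\mu_2(\mathbf x^l)}\Big)^{1/2}.\tag{4}$$

The effective rank $r_{\rm eff}(\mathbf x^l)$ is the trace of the covariance matrix of $\mathbf x^l_\alpha$ divided by its largest eigenvalue.

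## 4 MODEL PARAMETERS RANDOMNESS

The weights are independent $\mathcal N\big(0,2/(K^dN_{l-1})\big)$ variables and the biases are zero (He et al., 2015). All the moments above are functions of the weights.

**Regime.** Throughout, we fix $d$, $K$, the input model and a constant $T>0$. We consider any sequence of networks along which

$$l\to\infty,\qquad n\to\infty,\qquad l\le TN.\tag{5}$$

We write $A\sim B$ if $A/B\to1$ in probability over the weights. We write $A\asymp B$ if for every $\delta>0$ there is $C$ such that $C^{-1}\le A/B\le C$ with probability at least $1-\delta$ for all large $l$.

**Two sources of variance.** The following heuristic explains the exponents. The variance $\mu_2(\mathbf x^l)$ has a radial part, due to the length of $\mathbf x^l_\alpha$, and an angular part. On average, a layer acts on squared lengths as $P$, so the radial part decays like $l^{-d/2}$. Rectification removes an angular variance $u$ at rate $u^{3/2}$, which alone gives decay like $l^{-2}$. The slower process determines the variance, and the two rates meet at $d=4$. The same balance defines the critical exponent of the heat equation with absorption (Gmira & Véron, 1984).

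The difficulty is that each layer also perturbs lengths by a relative amount $N^{-1/2}$, using the same weights at every position. We separate this perturbation into a common factor and a remainder. We then show that the remainder at layer $k$ decorrelates beyond distance $\sqrt k$, so that later layers average it out.

## 5 THE SIGNAL BELOW DIMENSION FOUR

**Theorem 1. Collapse onto the blurred energy.** (proof in Appendix C) *Let $d\le3$. For the inputs of section 3, in the regime of Eq. (5),*

$$\frac{\mu_2(\mathbf x^l)}{\nu_2(\mathbf x^l)}\sim\frac\gamma4\,G_{2l}(0),\tag{6}$$

$$\frac1{\mu_2(\mathbf x^l)}\,\mathbb E_{\mathbf x}\Big\|\mathbf x^l_\alpha-\frac{1+Z^l(\alpha)}2\,\mathbf m^l\Big\|^2\to0\quad\text{in probability}.\tag{7}$$

*In particular $r_{\rm eff}(\mathbf x^l)\to1$ in probability.*

**Discussion.** The right side of Eq. (6) is deterministic and does not involve the width, even when $l/N$ is a large constant. By Eq. (7), the weights enter at leading order only through the vector $\mathbf m^l$. The position of an input along that vector is given by $Z^l$, which is the same for every network.

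This feature is quadratic in the input. If the input law is symmetric under $\mathbf x\mapsto-\mathbf x$, then $Z^l$ is uncorrelated with every linear function of $\mathbf x$. The best affine approximation of the network then explains a vanishing fraction of its variance. Thus the pseudo-linearity of individual deep layers does not extend to the input-output map.

For Gaussian white noise and $l\gg n^2$, Eq. (6) gives $1/(2N_0n^d)$. No choice of weights gives an asymptotically smaller ratio. Indeed, the Euclidean length $L$ of the whole input is independent of its direction, so positive homogeneity implies $\|\mathbf m^l\|^2\le\nu_2(\mathbf x^l)(\mathbb EL)^2/\mathbb EL^2$. Hence $\mu_2/\nu_2\ge\mathrm{Var}(L)/\mathbb EL^2\sim1/(2N_0n^d)$.

## 6 THE SIGNAL FROM DIMENSION FOUR ON

**Theorem 2. Absence of one-dimensional collapse.** (proof in Appendix D) *Let $d\ge4$ and $l\le n^2$. For the inputs of section 3, in the regime of Eq. (5),*

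$$\frac{\mu_2(\mathbf x^l)}{\nu_2(\mathbf x^l)}\asymp l^{-2}.\tag{8}$$

*Moreover, for every $\delta>0$ there is $c>0$ such that $r_{\rm eff}(\mathbf x^l)\ge1+c$ with probability at least $1-\delta$ for all large $l$.*

**Discussion.** The signal still concentrates around its mean, but a fixed fraction of the remaining variance lies off every line. Vanishing relative variance therefore does not force the effective rank to one. The theorem makes no claim about infinite depth at fixed $N$ and $n$.

## 7 NORMALIZED SENSITIVITY

**Theorem 3. Growth of the normalized sensitivity.** (proof in Appendix E) *For the inputs of section 3, in the regime of Eq. (5):*

*(i) If $d\le3$, then $\zeta^l\asymp\min(l,n^2)^{d/4}$.*

*(ii) If $d\ge4$ and $l\le n^2$, then $\zeta^l\asymp l$.*

*(iii) If $d\le3$, $l/N\to0$ and $l/n^2\to0$, then*

$$(\zeta^l)^2\sim\frac{4\,\mu_2(\mathbf x^0)}{\gamma}\Big(\frac{\pi(K^2-1)\,l}{3}\Big)^{d/2}.\tag{9}$$

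**Discussion.** For $l\le n^2$, the logarithms of the increments studied in Theorem 2 of Anonymous (2018) add up to $\frac14\min(d,4)\log l$, with an error bounded in probability. For $d\le3$ the order of $\zeta^l$ stops growing once the blur covers the image.

As an example, two-dimensional Gaussian white noise with three channels and $3\times3$ kernels gives $(\zeta^l)^2\sim16\pi l$ under (iii). These asymptotics can set in late. The variance $1/(16\pi l)$ of this example overtakes the fully-connected angular term $9\pi^2/(2l^2)$ only after about two thousand layers. A larger $\gamma$ brings this crossing forward.

## 8 CONCLUSION

For locally generated stationary inputs with fluctuating energy, and depths $l\le\min(TN,n^2)$, we obtained the following:

– The normalized sensitivity has order $l^{\min(d,4)/4}$.

– For $d\le3$, the signal collapses onto the blurred input energy, with an explicit relative variance.

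– For $d\ge4$, the effective rank stays away from one.

We did not determine the constant for $d\ge4$. Depths much larger than the width, and inputs with long-range dependence such as natural images, are outside our assumptions.

## A NOTATIONS AND BASIC ESTIMATES

Constants $c,C>0$ depend only on $d$, $K$, $T$ and the input model, and $C_p$ may also depend on $p$. All layer indices are at most $l$. Hence $(1+C/N)^k$ is bounded, and $1/N\le T/k$.

The symbol $\mathbb E$ averages over everything, $\mathbb E_{\mathbf x}$ over inputs only, and $\mathbb E_k$ over $\boldsymbol\omega^k$ only. An omitted position is the origin, except in identities between fields. The symbols $O_P$ and $o_P$ refer to probability over the weights. We abbreviate

$$\nu_k=\nu_2(\mathbf x^k),\qquad\mu_k=\mu_2(\mathbf x^k),\qquad\bar k=\min(k+1,n^2),\qquad h_k=\bar k^{-\min(d,4)/2}.$$

For $j\le k$ we have

$$(k+1)^{-2}\le h_k\le h_j\le\Big(\frac{k+1}{j+1}\Big)^2h_k.\tag{10}$$

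### A.1 The blur

**Lemma 1.**

*(i) $\max_\beta G_k(\beta)\le C\bar k^{-d/2}$ and $G_{2k}(0)\ge c\bar k^{-d/2}$. For $k\ge1$, $\sum_{|\beta|>R}G_k(\beta)\le Ce^{-cR^2/k}$. Eq. (2) holds.*

*(ii) $\mathbb E(Z^k-1)^4\le C\bar k^{-d}$.*

*(iii) For $l/2\le k\le l$, $\ |\mathrm{Var}\,Z^k-\gamma G_{2l}(0)|\le C\,\frac{l-k+1}{l}\,\bar l^{-d/2}$.*

**Proof.** We have $G_k(\beta)=n^{-d}\sum_\xi\varphi(\xi)^ke^{i\xi\cdot\beta}$, where $\xi$ runs over $\frac{2\pi}n\mathbb Z^d\cap(-\pi,\pi]^d$ and $\varphi$ is the symbol of $P$. It is real and satisfies

$$|\varphi(\xi)|\le e^{-c|\xi|_2^2},\qquad\varphi(\xi)=1-\tfrac{K^2-1}{24}|\xi|_2^2+O(|\xi|_2^4).$$

Since $n^{-d}\sum_\xi e^{-ck|\xi|_2^2}\le C\bar k^{-d/2}$, the upper bound in (i) follows. The lower bound comes from the frequencies $|\xi|_2\le c/\sqrt{k+1}$, and the tail bound is Hoeffding's inequality. The first case of Eq. (2) is a Gaussian Riemann sum. In the second case the zero frequency dominates.

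For (ii), write $Z^k-1=\sum_\beta G_k(\beta)(e_\beta-1)$. Split the positions into a bounded number of classes, within which mutual distances exceed $2r$. Each class gives a sum of independent centered terms. Its fourth moment is at most $C(\sum_\beta G_k(\beta)^2)^2=CG_{2k}(0)^2$.

For (iii), $\mathrm{Var}\,Z^k=n^{-d}\sum_\xi\varphi(\xi)^{2k}\big(\gamma+O(|\xi|_2^2)\big)$, because the covariance of $e$ is even and has finite range. Each term differs from $\gamma\varphi(\xi)^{2l}$ by at most

$$C(l-k+1)|\xi|_2^2e^{-cl|\xi|_2^2}\le C\,\tfrac{l-k+1}l\,e^{-cl|\xi|_2^2/2}.$$

Summing over $\xi$ gives the claim. □

### A.2 One layer

For two inputs $\mathbf x,\mathbf x'$, define the fields

$$q^k(\alpha)=\|\mathbf x^k_\alpha\|^2,\quad q'^k(\alpha)=\|\mathbf x'^k_\alpha\|^2,\quad D^k(\alpha)=\|\mathbf x^k_\alpha-\mathbf x'^k_\alpha\|^2,\quad S^k(\alpha)=\|\mathbf s^k_\alpha\|^2,$$

and $Q^k=q^k+q'^k$. Note that $D^k\le2Q^k$, and that $\mu_k=\frac12\mathbb E_{\mathbf x,\mathbf x'}D^k$ for independent inputs. For any of these fields, set $\hat F^k=PF^{k-1}$. We drop the index $k$ when it is clear.

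Given the inputs and the earlier layers, the channels of layer $k$ are i.i.d. In one channel and at one position, the two pre-activations $(y,y')$ form a centered Gaussian pair with

$$\mathbb E_ky^2=2\hat q,\qquad\mathbb E_ky'^2=2\hat q',\qquad\mathbb E_k(y-y')^2=2\hat D.$$

Let $\cos\vartheta$ be their correlation, where $\vartheta\in[0,\pi]$, and $\vartheta=0$ if $\hat q\hat q'=0$. Put

$$u^k=\sqrt{\hat q\hat q'}\,(1-\cos\vartheta),\qquad a^k=\tfrac1\pi\sqrt{\hat q\hat q'}\,(\sin\vartheta-\vartheta\cos\vartheta).$$

The two brackets are comparable to $\vartheta^2$ and $\vartheta^3$ on $[0,\pi]$. Therefore

$$\hat D=\big(\sqrt{\hat q}-\sqrt{\hat q'}\big)^2+2u,\qquad c\,u^{3/2}\le a\,(\hat q\hat q')^{1/4}\le C\,u^{3/2}.\tag{11}$$

**Lemma 2.**

*(i) $\mathbb E_kq^k=\hat q^k$, $\ \mathbb E_kS^k=\hat S^k$, and $\mathbb E_kD^k=\hat D^k-2a^k\ge\hat D^k/2$.*

*(ii) Let $F$ be the value of $q^k$, $Q^k$, $D^k$ or $S^k$ at a position. For $p\ge2$,*
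$$(\mathbb E_k|F-\mathbb E_kF|^p)^{1/p}\le C_pN^{-1/2}\hat F.$$
*The same holds for $\nu_k$, $\mu_k$ and $\mu_2(\mathbf s^k)$, with $\hat F$ their value at layer $k-1$. Any two of these quantities satisfy $\mathbb E_k[F_1F_2]\le(1+C/N)\hat F_1\hat F_2$.*

*(iii) $\mathbb E(q^k)^p\le C_p$, and likewise for $\hat q^k$ and $\nu_k$.*

*(iv) $\mathbb E_k\big(\phi(y)^2-\phi(y')^2\big)^2\le C\hat D\hat Q$.*

**Proof.** The first two identities in (i) follow by changing the sign of the weights, as in the symmetric propagation of Anonymous (2018). If $\hat q=0$ then $\hat S=0$, because input pixels are non-zero and inactive units transmit no sensitivity. The third identity follows from the formula of Cho & Saul (2009),
$$\mathbb E_k[\phi(y)\phi(y')]=\tfrac1\pi\sqrt{\hat q\hat q'}\,\big(\sin\vartheta+(\pi-\vartheta)\cos\vartheta\big).$$
Finally, $y-y'=[\phi(y)-\phi(y')]-[\phi(-y)-\phi(-y')]$ gives $2\hat D\le4\,\mathbb E_kD^k$.

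In (ii), $F$ is an average of $N$ i.i.d. non-negative terms. Each is bounded by a sum of at most two squared Gaussians with total mean $2\hat F$. The Marcinkiewicz–Zygmund inequality gives the bound, and Minkowski's inequality extends it to averages over the data. The product bound follows from $\mathbb E_kF\le\hat F$ and Cauchy–Schwarz applied to the covariance.

For (iii), expanding around the mean gives $\mathbb E_k(q^k)^p\le(1+C_p/N)(\hat q^k)^p$ for integer $p$. Jensen's inequality and stationarity give $\mathbb E(\hat q^k)^p\le\mathbb E(q^{k-1})^p$ and $\mathbb E\nu_k^p\le\mathbb E(q^k)^p$. Now iterate.

For (iv), apply Cauchy–Schwarz to the upper bound $(y-y')^2(|y|+|y'|)^2$. □

### A.3 Lemma on products of increments

**Lemma 3.** *Let $Y_k\ge0$ and $w_k$ depend only on the first $k$ layers, with $Y_0>0$ constant. Suppose that*
$$Y_k\ge Y_{k-1}(1+w_k),\qquad\mathbb E_kw_k\ge-C/N,\qquad(\mathbb E_k|w_k|^p)^{1/p}\le C_pN^{-1/2}\ \text{ for all }p\ge2.$$
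*Then $\mathbb P[Y_k\le\tau Y_0]\le C_p(\tau^p+N^{-p})$ for all $\tau>0$ and $p\ge2$.*

**Proof.** By Markov's inequality of order $2p+2$, the probability that some $|w_j|$ exceeds $1/2$ is at most $C_pN^{-p}$. For every real $w$,
$$(1+w)^{-p}\mathbf 1_{|w|\le1/2}\le1-pw+C_pw^2.$$
Hence the product of the factors $(1+w_j)^{-p}\mathbf 1_{|w_j|\le1/2}$ has expectation at most $(1+C_p/N)^k\le C_p$. When all $|w_j|\le1/2$, this product is at least $(Y_0/Y_k)^p$. Markov's inequality concludes. □

**Corollary 4.** *We have $\mathbb P[\nu_k\le\tau]\le C_p(\tau^p+N^{-p})$. Moreover $\nu_l\asymp1$ and $\mu_2(\mathbf s^l)\asymp1$, and both tend to $1$ in probability if $l/N\to0$.*

**Proof.** Both sequences are non-negative martingales starting at $1$. By Lemma 2, their relative increments (set to zero after extinction) satisfy the hypotheses of Lemma 3, and their variances are at most $(1+C/N)^l-1$. □

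## B UPPER BOUND ON THE SIGNAL VARIANCE

With $u^k$ computed from two independent inputs, define

$$M_k=\mathbb E[\nu_k\mu_k],\qquad V_k=\mathbb E(q^k-\nu_k)^2,\qquad U_k=\mathbb E[\nu_{k-1}u^k],\qquad\Lambda_k=\max_{j\le k}\frac{M_j+V_j}{h_j}.$$

We show that $\Lambda_l\le C$. Lemma 5 controls $M$ by $V$. Lemmas 6 and 7 control $V$ by earlier values of $\Lambda$.

### B.1 Loss of angular variance

**Lemma 5.** *For $k\ge1$,*

$$M_k\le(1+C/N)M_{k-1}-c\,U_k^{3/2},\tag{12}$$

$$M_{k-1}=U_k+\mathbb E\,\mathrm{Var}_{\mathbf x}\sqrt{\nu_{k-1}\hat q^k}\ \le\ U_k+V_{k-1}.\tag{13}$$

*If $B\ge1$ and $V_k\le Bh_k$ for all $k\le j$, then $M_k\le CBh_k$ for all $k\le j$.*

**Proof.** Lemma 2 gives
$$\mathbb E_k[\nu_k\mu_k]\le(1+C/N)\nu_{k-1}\mu_{k-1}-\nu_{k-1}\mathbb E_{\mathbf x,\mathbf x'}a^k.$$
By Eq. (11) and Hölder's inequality,
$$U_k\le C\,\big(\mathbb E[\nu_{k-1}a^k]\big)^{2/3}\Big(\mathbb E\big[\nu_{k-1}\sqrt{\hat q\hat q'}\big]\Big)^{1/3}.$$
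The last factor is bounded, which proves Eq. (12).

Averaging Eq. (11) over the inputs gives $\mu_{k-1}=\mathrm{Var}_{\mathbf x}\sqrt{\hat q^k}+\mathbb E_{\mathbf x,\mathbf x'}u^k$, hence the equality in Eq. (13). The inequality follows from $|\sqrt{\nu q}-\nu|\le|q-\nu|$ and $\mathrm{Var}_{\mathbf x}\hat q^k\le\mathrm{Var}_{\mathbf x}q^{k-1}$.

For the last claim, Eq. (10) provides $C_0$ such that $(1+C/N)h_{k-1}\le(1+C_0/k)h_k$. Let $A=C_1B$ with $C_1\ge4$ large. We prove $M_k\le Ah_k$ by induction. For $k\le C_0$ it follows from $M_k\le\mathbb E\nu_k^2\le C$.

Let $k>C_0$. If $M_{k-1}\le Ah_{k-1}/2$, Eq. (12) gives the claim. Otherwise Eq. (13) gives $U_k\ge Ah_k/4$, so
$$M_k\le Ah_k\big(1+C_0/k-c\sqrt{Ah_k}\big).$$
Since $\sqrt{h_k}\ge1/(2k)$, the bracket is at most $1$ when $C_1$ is large. □

### B.2 Influence of distant seeds

**Lemma 6.** *Let $k\ge1$. For any coupling of two inputs, each with the law of section 3, we have $\mathbb E[\hat D^k\hat Q^k]\le C\Lambda_{k-1}h_k$. If the two inputs share their seeds within distance $R$ of the origin, then*
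$$\mathbb E[\hat D^k\hat Q^k]\le C\Lambda_{k-1}h_k\,e^{-cR^2/k}.$$

**Proof.** With the constant $C$ of the product bound in Lemma 2, set
$$g_j(\alpha)=(1+C/N)^{-j}\max_\beta\mathbb E[D^j(\alpha)Q^j(\beta)]\quad(j<k),\qquad g_k=Pg_{k-1}.$$
Then $g_j\le Pg_{j-1}$ for $1\le j\le k$, and $\mathbb E[\hat D^k\hat Q^k]\le Cg_k(0)$.

Fix $j<k$ and two positions $\alpha,\beta$. Let $W$ be the largest of $|q^j-\nu_j|$ and $|q'^j-\nu_j|$ at these two positions. Separating the cases $W\le\nu_j$ and $W>\nu_j$ gives
$$D^j(\alpha)Q^j(\beta)\le4\nu_jD^j(\alpha)+32W^2.$$
Under any coupling, $\mathbb E_{\mathbf x,\mathbf x'}D^j(\alpha)\le4\mu_j$ and $\mathbb EW^2\le4V_j$. Thus

$$\max_\alpha g_j(\alpha)\le C\Lambda_{k-1}h_j\qquad(j<k).\tag{14}$$

This proves the first claim, and also the second when $R\le\max(2r,\sqrt k)$.

For larger $R$ we use Eq. (14) at dyadic depths. Let $k_i=\lfloor k2^{-i}\rfloor$, and let $I$ be the first index with $k_I=0$. Put $R_i=2^{-i/4}R/20$, so that $\sum_{i\ge1}R_i\le R/2$. Define
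$$b_i=\max\{g_{k_i}(\alpha):|\alpha|\le R_1+\dots+R_i\}.$$
Then $b_0=g_k(0)$. Also $b_I=0$, because the two inputs agree within distance $R-r\ge R/2$.

We have $g_{k_{i-1}}\le P^{k_{i-1}-k_i}g_{k_i}$, with $k_{i-1}-k_i\le2^{1-i}k$. Split this average according to whether the displacement exceeds $R_i$. Lemma 1(i), Eq. (14) and $h_{k_i}\le4^ih_k$ give
$$b_{i-1}\le b_i+C\Lambda_{k-1}h_k\,4^i\exp\big(-c\,2^{i/2}R^2/k\big).$$
Summing over $i$ and using $R^2\ge k$ proves the second claim. □

### B.3 Finite-width fluctuations of the energy

Let $\epsilon_k=\nu_k/\nu_{k-1}-1$, with $\epsilon_k=0$ if $\nu_{k-1}=0$. Define
$$\eta^k=q^k-(1+\epsilon_k)\hat q^k,\qquad\Delta^k=q^k-\nu_kZ^k,\qquad\lambda_k=\big(N\,\mathbb E(\eta^k)^2/h_k\big)^{1/2}.$$
The field $\eta^k$ is centered under both $\mathbb E_k$ and $\mathbb E_{\mathbf x}$. Moreover $\mathbb E_k\epsilon_k=0$, $\ \mathbb E_k\epsilon_k^2\le C/N$, and

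$$\Delta^0=0,\qquad\Delta^k=(1+\epsilon_k)P\Delta^{k-1}+\eta^k.\tag{15}$$

**Lemma 7.** *We have $\lambda_k^2\le C\Lambda_{k-1}$ and, for all $j\le l$,*

$$\mathbb E(\Delta^j)^2\le\frac{Ch_j}N\sum_{k=1}^j\lambda_k\Lambda_{k-1}^{1/2}.\tag{16}$$

**Proof.** For two inputs,
$$\eta^k-\eta'^k=(q^k-q'^k)-\mathbb E_k[q^k-q'^k]-\epsilon_k(\hat q-\hat q').$$
Lemma 2(iv), the independence of the channels and $(\hat q-\hat q')^2\le2\hat D\hat Q$ give

$$\mathbb E_k(\eta^k-\eta'^k)^2\le\tfrac CN\hat D^k\hat Q^k.\tag{17}$$

Taking independent inputs and applying Lemma 6 yields $\lambda_k^2\le C\Lambda_{k-1}$.

Let $\eta_R(\alpha)$ be the conditional expectation of $\eta^k(\alpha)$ given the weights and the seeds within distance $R$ of $\alpha$. Build $\mathbf x'$ by resampling all other seeds. By Eq. (17), Lemma 6 and stationarity,
$$\mathbb E\big(\eta^k(\alpha)-\eta_R(\alpha)\big)^2=\tfrac12\,\mathbb E\big(\eta^k(\alpha)-\eta'^k(\alpha)\big)^2\le\tfrac CN\Lambda_{k-1}h_k\,e^{-cR^2/k}.$$
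For $\beta\ne0$, take $R=|\beta|/3$. Given the weights, $\eta_R(0)$ and $\eta_R(\beta)$ are independent and centered. Cauchy–Schwarz then gives
$$\big|\mathbb E[\eta^k(0)\eta^k(\beta)]\big|\le\tfrac CN\lambda_k\Lambda_{k-1}^{1/2}h_k\,e^{-c|\beta|^2/k}.$$
This also holds for $\beta=0$, by the bound on $\lambda_k$.

Next, for $1\le k\le j$,
$$\sum\nolimits_\beta G_{2(j-k)}(\beta)\,e^{-c|\beta|^2/k}\le C(\bar k/\bar j)^{d/2}\le Ch_j/h_k.$$
Indeed, the sum is at most $1$, which suffices for $k\ge j/2$. For $k<j/2$, use Lemma 1(i) and $\sum_\beta e^{-c|\beta|^2/k}\le C\bar k^{d/2}$. Consequently
$$\mathbb E(P^{j-k}\eta^k)^2=\sum\nolimits_\beta G_{2(j-k)}(\beta)\,\mathbb E[\eta^k(0)\eta^k(\beta)]\le\tfrac CN\lambda_k\Lambda_{k-1}^{1/2}h_j.$$

Finally, apply $P^{j-k}$ to Eq. (15). Since $\epsilon_k$ and $\eta^k$ are centered under $\mathbb E_k$,
$$\mathbb E(P^{j-k}\Delta^k)^2\le(1+C/N)\,\mathbb E(P^{j-k+1}\Delta^{k-1})^2+2\,\mathbb E(P^{j-k}\eta^k)^2.$$
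Iterating from $k=1$ to $j$ proves Eq. (16). □

### B.4 Closing the estimates

**Proposition 8.** *In every dimension, $\Lambda_l\le C$. Moreover, for all $i<l$,*

$$\sum_{i<k\le l}U_k^{3/2}\le Ch_i.\tag{18}$$

**Proof.** Write $q^j-\nu_j=\Delta^j+\nu_j(Z^j-1)$, where $\nu_j$ and $Z^j$ are independent. Lemmas 1(ii), 2(iii) and 7 give $V_j\le B_jh_j$, with
$$B_j=C\Big(1+\frac1N\sum_{k<j}\Lambda_k\Big).$$
As $B_j$ is non-decreasing, Lemma 5 gives $\Lambda_j\le CB_j$. The discrete Grönwall inequality yields $\Lambda_l\le Ce^{Cl/N}\le C$. Eq. (18) follows by summing Eq. (12). □

## C PROOF OF THEOREM 1

Throughout this section $d\le3$.

**Step 1: the remainder $\Delta$ is negligible.** We use the fact that nearly parallel vectors undergo nearly the same relative change of length, as Matzberger & Prochno (2026) do for fully-connected networks.

Write $\nu=\nu_{k-1}$ and let $\mathbf x'$ be independent of $\mathbf x$. Reading terms with a zero denominator as zero,
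$$\eta^k=\hat q\;\mathbb E_{\mathbf x'}\Big[\frac{\hat q'}\nu\Big(\frac{q^k}{\hat q}-\frac{q'^k}{\hat q'}\Big)\Big].$$
The inner difference is an average of $N$ centered i.i.d. terms. Lemma 2(iv), applied to the pair $(y/\sqrt{\hat q},\,y'/\sqrt{\hat q'})$, bounds its conditional second moment by $C(1-\cos\vartheta)/N$. Since $\hat q'/\nu$ has mean one when $\nu>0$, Jensen's inequality gives
$$N\,\mathbb E(\eta^k)^2\le C\,\mathbb E\big[\hat q^2\hat q'(1-\cos\vartheta)/\nu\big].$$

Let $A=k^{1/24}$, and distinguish three cases:

– If $\hat q,\hat q'\le A\nu$, the integrand is at most $A^2\nu u^k$.

– If $\hat q>A\nu$, its average over $\mathbf x'$ is at most $2\hat q^2$.

– If $\hat q\le A\nu<\hat q'$, it is at most $2A\hat q'^2$.

The event $\hat q>A\nu$ requires $\hat q>\sqrt A$ or $\nu\le1/\sqrt A$. By Lemma 2(iii) and Corollary 4, its probability is at most $C_pk^{-p}$ for every $p$. By Cauchy–Schwarz, the last two cases thus contribute at most $Ck^{-3}$. We obtain
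$$\lambda_k^2\le Ck^{1/12}U_k/h_k+C/k.$$

On a block $i<k\le\min(2i,l)$, Eq. (18) and Hölder's inequality give
$$\sum\nolimits_k U_k/h_k\le Ci^{1/3}h_i^{-1/3}\le Ci^{5/6}.$$
The last inequality uses $d\le3$. Summing over dyadic blocks gives $\sum_{k\le l}\lambda_k^2\le Cl^{11/12}$, hence $\sum_{k\le l}\lambda_k\le Cl^{23/24}$. By Eq. (16) and $N\ge l/T$,

$$\mathbb E(\Delta^k)^2\le C\,l^{-1/24}h_k\qquad(k\le l).\tag{19}$$

**Step 2: the radial variance.** For all $w,z\ge0$,
$$\big|\sqrt w-\tfrac{1+z}2\big|\le2|w-z|+2(z-1)^2.$$
To see this, note that $|\sqrt z-\frac{1+z}2|\le\frac12(z-1)^2$. If $z\ge\frac12$, then $|\sqrt w-\sqrt z|\le\sqrt2|w-z|$. If $z<\frac12$, then $|\sqrt w-\sqrt z|\le|w-z|+\frac14\le|w-z|+(z-1)^2$.

Apply this with $z=Z^k$, first with $w=q^k/\nu_k$ and then with $w=\hat q^k/\nu_{k-1}$. In the second case use $\hat q^k-\nu_{k-1}Z^k=P\Delta^{k-1}$. Since $h_l\to0$, Eq. (19) and Lemma 1(ii) give, uniformly for $l/2\le k\le l$,

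$$\mathbb E\Big(\sqrt{\nu_kq^k}-\nu_k\tfrac{1+Z^k}2\Big)^2+\mathbb E\Big(\sqrt{\nu_{k-1}\hat q^k}-\nu_{k-1}\tfrac{1+Z^k}2\Big)^2=o(h_l).\tag{20}$$

**Step 3: the angular variance.** Let $m=\lceil l^{7/8}\rceil$. By Eq. (18), some $k\in(l-m,l]$ satisfies $U_k\le C(h_l/m)^{2/3}$. This is $o(h_l)$, because $h_l^{-1/2}\le Cl^{3/4}$. Eq. (13) and Eq. (20) then give
$$M_{k-1}=\tfrac14\,\mathbb E[\nu_{k-1}^2]\,\mathrm{Var}\,Z^k+o(h_l).$$
Since $m/N\to0$, Eq. (12) gives $M_l\le(1+o(1))M_{k-1}$. The martingale property gives $\mathbb E\nu_{k-1}^2\le\mathbb E\nu_l^2$, and Lemma 1(iii) gives $\mathrm{Var}\,Z^k=\mathrm{Var}\,Z^l+o(h_l)$. Using Eq. (20) again,
$$M_l\le\tfrac14\,\mathbb E[\nu_l^2]\,\mathrm{Var}\,Z^l+o(h_l)=\mathbb E\,\mathrm{Var}_{\mathbf x}\sqrt{\nu_lq^l}+o(h_l).$$
The norm is 1-Lipschitz, so $\nu_l\mu_l-\mathrm{Var}_{\mathbf x}\sqrt{\nu_lq^l}$ is non-negative. Its expectation is $o(h_l)$, so it is $o_P(h_l)$. With Eq. (20) and $\nu_l\asymp1$, we get

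$$\mu_l=\tfrac14\,\nu_l\,\mathrm{Var}\,Z^l+o_P(h_l).\tag{21}$$

By Lemma 1, $\mathrm{Var}\,Z^l\sim\gamma G_{2l}(0)\ge ch_l$. This proves Eq. (6).

**Step 4: the surviving feature.** Write $X=\mathbf x^l_0$, $\mathbf m=\mathbf m^l$, $Z=Z^l(0)$ and $v=\mathrm{Var}\,Z$. Since $\mathbb EZ=1$,

$$\mathbb E_{\mathbf x}\big\|X-\tfrac{1+Z}2\mathbf m\big\|^2=\mu_l-\mathbb E_{\mathbf x}\big[(Z-1)\langle X,\mathbf m\rangle\big]+\tfrac14\|\mathbf m\|^2v.\tag{22}$$

Let $J=\|X\|\,\|\mathbf m\|-\langle X,\mathbf m\rangle\ge0$. Then $J\le\frac12\|X-\mathbf m\|^2$ and $J\le2\|\mathbf m\|\,\|X-\mathbf m\|$. Using $|Z-1|\le h_l^{1/4}+h_l^{-1/4}(Z-1)^2$, Cauchy–Schwarz and Lemma 1(ii), we find
$$\mathbb E_{\mathbf x}\big[|Z-1|J\big]\le h_l^{1/4}\mu_l+Ch_l^{3/4}\sqrt{\nu_l\mu_l}=O_P(h_l^{5/4}).$$
By Eq. (20), $\mathbb E_{\mathbf x}[(Z-1)\|X\|]=\frac12\sqrt{\nu_l}\,v+o_P(h_l)$. Also $\|\mathbf m\|^2=\nu_l-\mu_l\sim\nu_l$. The right side of Eq. (22) is therefore
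$$\big(\tfrac14-\tfrac12+\tfrac14\big)\nu_lv+o_P(h_l)=o_P(\mu_l).$$
This proves Eq. (7). In particular the variance orthogonal to $\mathbf m$ is $o_P(\mu_l)$, so $r_{\rm eff}(\mathbf x^l)\to1$. □

## D PROOF OF THEOREM 2

### D.1 Lower bound on distances

**Proposition 9.** *In every dimension, for fixed inputs with $P^lD^0(0)>0$ and for all $\tau>0$,*
$$\mathbb P\big[D^l(0)\le\tau\,l^{-2}P^lD^0(0)\big]\le C(\tau^2+N^{-2}).$$

**Proof.** For $t\ge0$, let $\Phi_t(D,Q)=(D^{-1/2}+tQ^{-1/2})^{-2}$, extended by continuity to $D,Q\ge0$. This is a multiple of a power mean of exponent $-1/2$, so it is concave and non-decreasing in $(D,Q)$. It satisfies $\Phi_t(\Phi_b(D,Q),Q)=\Phi_{t+b}(D,Q)$.

We first show that, for some constant $b$,

$$\mathbb E_kD^k\ge\Phi_b(\hat D^k,\hat Q^k).\tag{23}$$

Assume $\hat D>0$ and put $z=2a/\hat D$. Lemma 2(i) gives $z\le\frac12$. If $\hat D\le\hat Q/2$, then $2\sqrt{\hat q\hat q'}\ge\hat Q-\hat D\ge\hat Q/2$, and Eq. (11) gives $z\le b(\hat D/\hat Q)^{1/2}$. If $\hat D>\hat Q/2$, the same bound holds for any $b\ge1$. Eq. (23) now follows from $1-z\ge(1+z)^{-2}$ on $[0,\frac12]$.

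Define
$$Y_k=\sum\nolimits_\beta G_{l-k}(\beta)\,\Phi_{b(l-k)}\big(D^k(\beta),Q^k(\beta)\big).$$
Then $Y_l=D^l(0)$. Also $Y_0\ge c\,l^{-2}P^lD^0(0)$, because $Q^0\ge D^0/2$. Let $\bar Y_k$ be the same sum with $D^k$ and $Q^k$ replaced by their means under $\mathbb E_k$. Eq. (23), the composition rule and concavity give $\bar Y_k\ge Y_{k-1}$.

For each non-zero term of $\bar Y_k$, put $X=D^k/\mathbb E_kD^k$ and $X'=Q^k/\hat Q^k$. The corresponding term of $Y_k$ is obtained by multiplying it by
$$\big(\rho X^{-1/2}+(1-\rho)X'^{-1/2}\big)^{-2},$$
where $\rho\in[0,1]$ is determined by the earlier layers. This factor is at least
$$1+\rho(X-1)+(1-\rho)(X'-1)-C\big[(X-1)^2+(X'-1)^2\big].$$
For $X,X'\in[\frac12,\frac32]$ this is Taylor's formula. Otherwise the last expression is non-positive once $C\ge6$.

Averaging over the terms gives $Y_k\ge\bar Y_k(1+w_k)$, where we set $w_k=0$ if $\bar Y_k=0$. Since $Y_k\ge0$, it follows that $Y_k\ge Y_{k-1}(1+w_k)$. By Lemma 2, $X-1$ and $X'-1$ are centered under $\mathbb E_k$, with conditional $L^p$ norms at most $C_pN^{-1/2}$. By Minkowski's inequality, $w_k$ satisfies the hypotheses of Lemma 3, which we apply with $p=2$. □

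### D.2 Variance away from a line

Let $d\ge4$ and $l\le n^2$, and fix $\delta>0$. By Proposition 8 and Corollary 4, there is $A\ge1$ such that $\mu_l\le Al^{-2}$ with probability at least $1-\delta/2$ for large $l$.

For independent inputs, $P^lD^0(0)$ has mean $2\mu_0$, which is positive because $\gamma>0$. Its variance tends to zero, by the argument of Lemma 1(ii). Proposition 9 thus gives
$$\mathbb E[F]\le C\tau^2+o(1),\qquad F\equiv\mathbb P_{\mathbf x,\mathbf x'}\big[D^l(0)\le\tau l^{-2}\big].$$
For small fixed $\tau$ and large $l$, we therefore have $F\le\tau^{3/2}$ with probability at least $1-\delta/2$.

Fix weights for which both events hold, and consider the law of $\mathbf x^l_0$. Put $\varrho=\sqrt\tau/(2l)$. Two points in a ball of radius $\varrho$ have squared distance at most $\tau l^{-2}$. Every such ball therefore has mass at most $\sqrt F\le\tau^{3/4}$.

Take any line through $\mathbf m^l$. The points within $2\sqrt A/l$ of $\mathbf m^l$ have mass at least $3/4$, by Chebyshev's inequality. Those that also lie within $\varrho/2$ of the line are covered by $C\sqrt{A/\tau}$ balls of radius $\varrho$. Their mass is at most $C\sqrt A\,\tau^{1/4}$, which is below $1/4$ for small $\tau$.

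At least half of the mass is thus farther than $\varrho/2$ from the line, so the variance orthogonal to it is at least $\tau/(32l^2)$. Choosing the line along a top eigenvector of the covariance gives
$$\frac{\tau}{32\,l^2}\le\mu_l\le\frac A{l^2},\qquad r_{\rm eff}(\mathbf x^l)\ge1+\frac\tau{32A}.$$
Together with $\nu_l\asymp1$, this proves Theorem 2. □

## E PROOF OF THEOREM 3

By Eq. (4),
$$(\zeta^l)^2=\mu_0\cdot\frac{\mu_2(\mathbf s^l)}{\nu_l}\cdot\frac{\nu_l}{\mu_l}.$$
By Corollary 4, the middle factor is $\asymp1$, and it tends to $1$ in probability when $l/N\to0$. Statement (i) follows from Eq. (6) and Lemma 1(i). Statement (ii) follows from Eq. (8). Statement (iii) follows from Eq. (6) and Eq. (2). □
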